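# How Much Can Bagging Improve a Constrained Estimator? Bounds for Normal Means Subject to Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Tu and Ullah (2012) use bagging to lower the mean squared error (MSE) of estimators subject to a monotonicity constraint. We bound what this method can achieve for a normal mean with known covariance under any closed convex constraint, with projection and loss in the inverse covariance metric. Bagging by subsampling or by the bootstrap divides the maximal MSE of the constrained estimator by at most 30, for every dimension and every nonrandom resample size. It therefore never repairs a suboptimal worst-case rate. For the ordinary bootstrap in its limiting normal form, the best constant lies between 2 and 2.4, while smaller resamples can achieve more than 2.5. When the resampling variance is nonrandom, we also show that the reduction in root MSE at any parameter is at most a universal multiple of the bias nearby. Examples show that this order is attained.

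*Key Words:* Bagging, Convex constraint, Monotonicity, Bias-variance trade-off, Minimax risk.

*JEL Classification:* C13; C14; C15.

## 1 Introduction

Economic theory often supplies the sign, monotonicity or curvature of a relationship. The usual way to use this information is to project an unconstrained estimate onto the constraint set. Gordon and Hall (2009) smooth the projection by bagging (Breiman, 1996; Bühlmann and Yu, 2002). Lee, Tu and Ullah (2012) carry this idea to nonparametric and semiparametric regression. Their limit problem has one normal mean and one inequality. There, bagging trades bias for variance, and it lowers the MSE once the mean is more than 0.392 standard errors inside the constraint. We ask how large the gain can become with many parameters, many constraints and a freely chosen resample size.

There are reasons to expect large gains. Banerjee, Durot and Sen (2019) find that averaging isotonic estimators over small subsamples improves the rate of convergence at a fixed regression function. They also find that the maximal risk deteriorates, but in their problem the original estimator already has the optimal worst-case rate. Under other convex constraints the projection misses that rate by a power of the dimension (Zhang, 2013; Chatterjee, 2014; Prasadan and Neykov, 2024). This leaves much room for improvement.

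The general results known to us do not say whether bagging can use this room. Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017) prove that no estimator beats the projection by a large factor at every parameter. This permits large gains where the projection is worst. Kur, Putterman and Rakhlin (2023) bound the variance of the projection by a multiple of the minimax risk, so any suboptimality comes from bias. The bias of a bagged projection is that of the projection at a higher noise level. As we show, raising the noise level can remove a dominant bias at a given parameter. Koriyama et al (2024) give exact risks for bagged regularized M-estimators, in a proportional asymptotic regime with random design.

We obtain three results for the normal mean model. First, when the resampling variance is nonrandom, the root MSE of the constrained estimator is at most the standard deviation of its bagged version plus a universal multiple of the latter's local bias. Second, subsampling and the bootstrap can divide the maximal MSE by at most 30. Neither constant depends on the dimension, the constraint or the resample size. Third, we construct constraints showing that the first bound has the right order and that the constant in the second must exceed 2.5.

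Section 2 defines the estimators. Sections 3 and 4 bound the gain at a given parameter and in the worst case. Section 5 gives the examples, and Section 6 applies the results to a monotonicity constraint. Section 7 discusses what remains open. Proofs are in the Appendix.

## 2 Estimation with Convex Constraints

### 2.1 Constrained Estimator

Let $C\subset\mathbb R^p$ be nonempty, closed and convex. The unconstrained estimator is
$$Y=\theta+Z,\qquad Z\sim N(0,I_p),\qquad \theta\in C. \tag{1}$$
A known nonsingular covariance reduces to this case when projection and loss both use the inverse covariance metric.

Let $T$ be the Euclidean projection onto $C$. The constrained estimator is $\bar\theta=T(Y)$, with MSE $\bar R(\theta)=E_\theta|\bar\theta-\theta|^2$. The minimax risk is
$$\mathcal M=\inf_g\sup_{\theta\in C}E_\theta|g(Y)-\theta|^2 .$$
For a random vector $W$ we write $\|W\|^2=E|W|^2$ and $\mathrm{Var}(W)=\|W-EW\|^2$.

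### 2.2 Bagged Constrained Estimator

A resampling scheme produces
$$Y^*=Y+\sqrt{\sigma^2-1}\,Z^*, \tag{2}$$
where $Z^*\sim N(0,I_p)$, $\sigma\ge1$, $E\sigma^2<\infty$, and $Z,Z^*,\sigma$ are independent. Thus $\sigma$ is the noise level of a resample. The *ideal* bagged estimator is
$$\hat\theta_\circ=E[T(Y^*)\mid Y].$$
We call $\hat\theta$ a *bagged estimator* if $E[\hat\theta\mid Y]=\hat\theta_\circ$. This includes the bootstrap expectation and averages over finitely many, possibly dependent, resamples. Its MSE is $\hat R(\theta)$, and its bias is
$$b(\theta)=E\,T(\theta+\sigma Z)-\theta .$$

A scheme is *regular* if, for some constant $s\ge 1$,
$$\sigma\ge s\quad\text{and}\quad E\sigma^2\le s^2+1. \tag{3}$$
Every scheme with constant $\sigma$ is regular. This covers the parametric bootstrap centered at $Y$, with any resample size.

For other examples, let $Y$ be the mean of independent observations $y_1,\dots,y_n\sim N(\theta,nI_p)$. Let $Y^*=\sum_i w_iy_i$, with weights that sum to one and are independent of the data. Then (2) holds exactly in distribution, with $\sigma^2=n\sum_iw_i^2$.

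1. Subsampling $m$ observations without replacement gives the constant $\sigma^2=n/m$. So does averaging over disjoint subsamples of size $m$.
2. Drawing $m$ observations with replacement gives $\sigma^2\ge\max(1,n/m)$ and $E\sigma^2=1+(n-1)/m$. This scheme is regular for all $m$ and $n$.
3. The Bayesian bootstrap gives $E\sigma^2=2n/(n+1)$, and is regular with $s=1$.

The limit problem in Theorems 3 and 5 of Lee, Tu and Ullah (2012) is the case $p=1$, $C=[0,\infty)$, $\sigma^2=2$. There $\hat\theta_\circ=Y\Phi(Y)+\varphi(Y)$, with $\Phi$ and $\varphi$ the standard normal distribution function and density.

## 3 Sampling Properties at a Given Parameter

### 3.1 Gain Relative to Bias

For constant $\sigma$, measure the bias near $\theta$ by
$$B(\theta)=\sup\Big\{\|b(W)\|:\ W\text{ is a random point of }C,\ \ \|W-\theta\|^2\le\sigma^2\bar R(\theta)\Big\}. \tag{4}$$
This is the largest root mean squared bias under a prior concentrated near $\theta$. It is at most $\sup_C|b|$.

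**Theorem 1.** Let $\sigma\ge1$ be constant. For every closed convex $C$, every bagged estimator and every $\theta\in C$,
$$\bar R(\theta)\le \mathrm{Var}_\theta(\hat\theta)+52\,B(\theta)\sqrt{\bar R(\theta)}. \tag{5}$$
In particular, $\sqrt{\bar R(\theta)}\le\sqrt{\mathrm{Var}_\theta(\hat\theta)}+52B(\theta)$.

**Remark 1(a).** If bagging removes a fraction $\delta$ of the MSE at $\theta$, then $B(\theta)\ge\delta\sqrt{\bar R(\theta)}/52$. This gives a rate of exchange for the trade-off in Figure 1 of Lee, Tu and Ullah (2012). The coefficient one on the variance cannot be lowered, as $C=\mathbb R^p$ shows.

**Remark 1(b).** Derumigny and Schmidt-Hieber (2023) give bias-variance lower bounds that hold for all estimators. Inequality (5) is specific to bagging, because its left side contains the squared bias of $\bar\theta$. In the example of Section 6, another estimator has bias and variance at most one everywhere, while $\bar R(0)$ is arbitrarily large. □

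### 3.2 Gain Relative to Minimax Risk

**Theorem 2.** For every closed convex $C$, every bagged estimator and every $\theta\in C$:

1. $\bar R(\theta)\le|b(\theta)|^2+(1+E\sigma)\mathcal M$.
2. If $\sigma$ is constant and $\sigma^2\le2$, then $\bar R(\theta)\le\hat R(\theta)+1.4\,\mathcal M$.

**Remark 2.** For subsamples of size $m$, part 1 allows a gain of order $\sqrt{n/m}$ times the minimax risk. Theorem 4(3) shows that such gains occur. A bound that is uniform in the resample size must therefore use the behavior of $\hat\theta$ at other parameters. □

## 4 Sampling Properties in the Worst Case

**Theorem 3.** For every closed convex $C$ and every bagged estimator from a regular scheme,
$$\sup_{\theta\in C}\hat R(\theta)\ \ge\ \frac1{30}\,\sup_{\theta\in C}\bar R(\theta). \tag{6}$$
If $\sigma$ is constant and $\sigma^2\le2$, the number 30 may be replaced by 2.4.

**Remark 3(a).** Consider any sequence of problems (1) along which $\bar\theta$ misses the minimax rate. Its bagged versions miss that rate by at least the same order, for every nonrandom sequence of resample sizes and any number of resamples.

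**Remark 3(b).** The proofs of Theorems 1 and 3 share three steps. Let $A$ be the Jacobian at $\theta$ of the mean of the bagged estimator.

- Small bias forces this Jacobian to be nearly constant. Fluctuations of the projection at all noise levels up to $\sigma$ are then nearly confined to one eigenspace of $A$ (Lemma 3).
- On that space, $A$ is close to the identity, with an error in trace of order $1/\sigma$ (Lemma 4).
- We lower the noise from $\sigma$ to one while holding the mean of the projection fixed. This bounds the bias of $\bar\theta$ by an integral over $[1,\sigma]$ (Lemma 5).

The factor $1/\sigma$ offsets the length of the interval. □

## 5 Examples of Attainable Gains

**Theorem 4.** Let $\sigma$ be constant and $\hat\theta=\hat\theta_\circ$. In each case below there is a compact convex set $C$, in some dimension, with the stated property.

1. For $\sigma>1$ and $\eta\in(0,1)$: $\sup_C\bar R>(2-\eta)\sup_C\hat R$, and $\hat R(\theta)<\eta\bar R(\theta)$ at some $\theta\in C$.
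2. For $\sigma^2=8$: $\sup_C\bar R>2.5\sup_C\hat R$.
3. For $\sigma\ge4$: $\bar R(\theta)-\hat R(\theta)>\sigma\mathcal M/8$ at some $\theta\in C$.
4. For $\sigma\ge4$ and $\delta\in(0,1]$: at some $\theta\in C$,
$$\sup_C|b|<\delta\sqrt{\bar R(\theta)}\quad\text{and}\quad\bar R(\theta)-\hat R(\theta)>\delta\bar R(\theta)/5 .$$

**Remark 4.** By part 1, the best constant in (6) for $\sigma^2=2$ lies in $[2,2.4]$, although the MSE ratio at a single parameter is unbounded. By part 2, resamples with the noise level of one eighth of the data can achieve a factor that $\sigma^2=2$ never achieves. Part 4 shows that the term $B\sqrt{\bar R}$ in (5) has the right order for every $\sigma\ge4$, however small the relative bias. In particular, it cannot be replaced by a multiple of $B^2$. □

## 6 Application: A Monotonicity Constraint

Suppose that $N$ group means are known not to exceed a benchmark mean:
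$$0\le\mu_i\le\mu_0\le1,\qquad i=1,\dots,N. \tag{7}$$
This is bounded monotone regression on a tree order. The means have independent unbiased normal estimates. The estimate of $\mu_0$ has variance $4/\sqrt N$, and each of the others has variance $N$. Squared errors are weighted by inverse variances, as in Section 2.1.

**Theorem 5.** In problem (7), $\mathcal M\le2$. For all large $N$, every bagged estimator from a regular scheme has maximal MSE at least $\sqrt N/300$.

**Remark 5.** The many noisy groups push the constrained estimate of $\mu_0$ upward. This mechanism is known from the example of Chatterjee (2014) and the pyramids of Prasadan and Neykov (2024). The new conclusion is that no resample size cures it. □

## 7 Conclusions

In the normal mean model, bagging a convex-constrained estimator can divide its MSE at one parameter by an arbitrarily large factor. Under regular resampling it can divide the maximal MSE by at most a universal constant. A better worst-case rate requires a different base estimator or a different method.

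We have not determined the best constants. They lie in $[2,2.4]$ for $\sigma^2=2$, and in $(2.5,30]$ over all regular schemes. Our results also do not cover resample sizes chosen from the data, or schemes that change the projection metric, such as resampling regression pairs in finite samples.

## Appendix

## A Proof of Main Theorems

By Jensen's inequality, replacing $\hat\theta$ by $\hat\theta_\circ$ keeps the bias and does not raise the variance. We therefore take $\hat\theta=\hat\theta_\circ$ throughout.

We use the following standard facts about projections. Put $r(y)=y-T(y)$.

- $\langle r(y),x-T(y)\rangle\le0$ for all $x\in C$.
- $T$ is the gradient of the convex function $\Psi(y)=\max_{x\in C}\{\langle x,y\rangle-|x|^2/2\}$. Also $r$ is the gradient of the convex function $F(y)=\mathrm{dist}(y,C)^2/2$.
- $|r(y)-r(y')|^2\le\langle r(y)-r(y'),y-y'\rangle$, and likewise for $T$. Their Jacobians are almost everywhere symmetric, with eigenvalues in $[0,1]$.

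We also use the Hermite expansion $f(Z)=\sum_{q\ge0}f_q$ into orthogonal components of degree $q$ (see Bogachev, 1998). With $\|\cdot\|_F$ the Frobenius norm:

- $f_0=Ef$ and $\|f_1\|=\|E[f(Z)Z^\top]\|_F$.
- If $f$ is locally Lipschitz and $f,Df$ are square integrable, then $E\|Df\|_F^2=\sum_q q\|f_q\|^2\ge\mathrm{Var}(f)$ (the Poincaré inequality).
- Conditioning on a standard normal vector whose cross-covariance with $Z$ is $cI$ multiplies $\|f_q\|$ by $c^q$, for $0\le c\le 1$ (Mehler's formula).

The first of these gives the Cramér–Rao bound. If an estimator $g(Y)$ has finite variance at $x$ and mean function $G$, then $DG(x)=E[g(x+Z)Z^\top]$, so
$$\mathrm{Var}_x(g)\ge\|DG(x)\|_F^2. \tag{8}$$

For constant $t>0$, define
$$b_t(x)=E\,T(x+tZ)-x,\qquad A_t(x)=E\,DT(x+tZ)=t^{-1}E[T(x+tZ)Z^\top].$$
Then $Db_t=A_t-I$. When working at a given $\theta$, we translate so that $\theta=0\in C$, and put
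$$X_t=T(tZ),\qquad\rho=\|X_1\|=\sqrt{\bar R(0)}.$$

**Setting S.** Here $\theta=0$ and $\sigma\ge1$ is constant. The number $B$ satisfies $\|b_\sigma(W)\|\le B$ for every random $W\in C$ with $\|W\|\le\sigma\rho$. In particular $|b_\sigma(0)|\le B$. Let $A=A_\sigma(0)$ have eigenvalues $a_i\in[0,1]$. Let $P$ project onto the eigenvectors with $a_i>1/2$. Put
$$v=\|A\|_F^2,\qquad k=\mathrm{rank}\,P,\qquad Q=\sum_{a_i>1/2}(1-a_i^2).$$
Then
$$k\le v+Q,\qquad k\le4v,\qquad v\le\mathrm{Var}(X_\sigma)/\sigma^2\le\rho^2, \tag{9}$$
where the last inequality follows from Lemma 1.

**Proof of Theorem 1.** Use Setting S with $B=B(\theta)$. Let $W$ be a $C$-valued, $t$-Lipschitz function of $Z$ with $\|W\|\le\sigma\rho$. Lemma 3 gives
$$\mathrm{Var}(W)/t^2-v\le Q+8B^2/t^2+16B\rho/\sigma .$$
Applying this to $X_1$ and to the vectors $W_t$ of Lemma 5, we get
$$\mathrm{Var}(X_1)\le v+Q+8B^2+16B\rho/\sigma,\qquad \Delta\le(\sigma-1)(Q+16B\rho/\sigma)+8B^2 .$$
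Since $|b_1(0)|\le\rho$, Lemma 5 gives $|b_1(0)|^2\le\Delta/2+2B\rho$. Adding, and using $(\sigma+1)/2\le\sigma$,
$$\rho^2\le v+\sigma Q+18B\rho+12B^2 .$$
By (9), $\sqrt k\le2\rho$, so Lemma 4 gives $\sigma Q\le33B\rho+11B^2$. Hence
$$\rho^2\le v+51B\rho+23B^2 .$$
If $23B\le\rho$, this yields $\rho^2\le v+52B\rho$. Otherwise $\rho^2\le23B\rho$, and the same bound holds. Finally, $v\le\mathrm{Var}_\theta(\hat\theta)$ by (8). The second claim follows because $v\le\rho\sqrt v$. □

**Proof of Theorem 2.** (1) Put $h=(1+E\sigma)/2\ge1$ and $y=|b_1(0)|$. Apply Lemma 1 with $s=1$ and $t=\sigma$, and take expectations over $Z$ and $\sigma$:
$$|b(0)-h\,b_1(0)|\le(h-1)\rho .$$
Thus $y\le h^{-1}|b(0)|+(1-h^{-1})\rho$. Convexity of the square gives $hy^2\le|b(0)|^2+(h-1)\rho^2$. Equivalently,
$$\rho^2\le|b(0)|^2+h\,\mathrm{Var}(X_1).$$
Lemma 2 gives $\mathrm{Var}(X_1)\le2\mathcal M$.

(2) The case $\sigma=1$ is trivial, so let $1<\sigma\le\sqrt2$. Let $y_q$ and $z_q$ be the norms of the degree $q$ components of $X_1$ and $X_\sigma$. Mehler's formula gives
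$$\hat R(0)=\sum_q\sigma^{-2q}z_q^2\ge\sum_q2^{-q}z_q^2 .$$
Put $\kappa=3+2\sqrt2\le(\sigma+1)/(\sigma-1)$ and $c_q=1-2^{-q}$. By (13) in Lemma 1,
$$\bar R(0)-\hat R(0)\le\sum_{q\ge1}\big[c_qz_q^2-\kappa(z_q-y_q)^2\big]\le\sum_{q\ge1}\frac{y_q^2}{1/c_q-1/\kappa},$$
where the second step maximizes over each $z_q$. We have $1/\kappa<0.172$, and
$$1/c_q-0.172\ \ge\ \frac{5(q+1)}{7q}\qquad(q\ge1).$$
Indeed, for $q=1,\dots,6$ the left side exceeds $1.82,\ 1.16,\ 0.97,\ 0.894,\ 0.860,\ 0.843$. The right side is below $1.43,\ 1.08,\ 0.96,\ 0.893,\ 0.858,\ 0.834$. For $q\ge7$ the left side exceeds $0.828$, and the right side is at most $40/49<0.817$. Hence, by Lemma 2,
$$\bar R(0)-\hat R(0)\le1.4\sum_{q\ge1}\frac q{q+1}\,y_q^2\le1.4\,\mathcal M .\qquad\square$$

**Proof of Theorem 3.** Let $M=\sup_C\hat R$, so $\mathcal M\le M<\infty$. The bound 2.4 follows from Theorem 2(2). If $E\sigma\le28$ or $M=0$, then (6) follows from Theorem 2(1).

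In the remaining case, (3) gives $s>27$. The inequalities below are homogeneous. We therefore express risks, variances, $v$, $k$, $Q$ and $\Delta$ in units of $M$, and biases and norms in units of $\sqrt M$.

*Step 1: reduction to the constant level $s$.* Let $B=\sup_C|b_s|$, which is finite because $T$ is 1-Lipschitz. For $x\in C$ put $D_t=T(x+tZ)-x$. By Lemma 2,
$$\|D_s\|\le B+\sqrt{1+s^2}\le B+s+1 .$$
By (3), $E(\sigma/s-1)\le1/(2s^2)$. Lemma 1, applied to $C-x$, gives
$$|b(x)-b_s(x)|\le\frac{\|D_s\|}{2s^2},\qquad \|E A_\sigma(x)-A_s(x)\|_F\le\frac{\|D_s\|}{2s^3}.$$
For the second bound we used $\|A_t(x)-A_s(x)\|_F\le\|D_t/t-D_s/s\|\le(t/s-1)\|D_s\|/s$ for $t\ge s$.

Now $|b(x)|\le1$, and $\|EA_\sigma(x)\|_F\le1$ by (8). Hence $B\le1+(B+s+1)/(2s^2)$. Since $s>27$, it follows that
$$B\le1.02,\qquad \|A_s(x)\|_F^2\le1.01\quad(x\in C).$$

*Step 2: the bound at level $s$.* Fix $\theta\in C$, and use Setting S with $s$ in place of $\sigma$. Lemma 4 and (9) give
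$$k\le1.01+0.624\sqrt k+0.016,$$
so $\sqrt k\le1.4$. Lemma 4 then gives $sQ\le24$.

By Lemma 2, the vectors in Lemma 5 satisfy $\|W_t\|^2\le B^2+1+t^2\le(t+1)^2$. Lemma 3 and Minkowski's inequality yield
$$\Delta\le sQ+4\int_1^s\Big(\frac Bt+\frac{\sqrt{2B(t+1)}}s\Big)^2dt\le24+4\Big(B+\sqrt B\,\frac{s+1}s\Big)^2\le42 .$$
By Lemma 5, $y=|b_1(0)|$ satisfies $y^2\le21+1.06y$, so $y^2<27$. Lemma 2 gives $\mathrm{Var}(X_1)\le2$. Therefore $\bar R(\theta)<30$. □

**Proof of Theorem 4.** (1) Let $C$ be $\varepsilon$ times the probability simplex in $\mathbb R^p$, and write $\theta=\varepsilon x$. We have $T(y)=\varepsilon e_i$ whenever $y_i$ exceeds all other coordinates by $\varepsilon$. As $\varepsilon\to0$, bounded convergence therefore gives, uniformly in $x$,
$$\bar R/\varepsilon^2\to1-2/p+|x|^2,\qquad \hat R/\varepsilon^2\to\pi_p-2/p+|x|^2 .$$
Here $\pi_p$ is the probability that two standard normal vectors with cross-covariance $\sigma^{-2}I$ have their largest coordinate at the same index.

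If the indices agree, then either one of the two maxima is below $\lambda$, or some pair of matching coordinates sums to at least $2\lambda$. Thus, for $\lambda>0$,
$$\pi_p\le2\Phi(\lambda)^p+p\exp\{-\lambda^2/(1+\sigma^{-2})\}.$$
Taking $\lambda^2=c\log p$ with $1+\sigma^{-2}<c<2$ shows that $\pi_p\to0$. Both limiting risks are largest at $|x|=1$, where their ratio tends to 2. At the center of the simplex, the limiting value of $\hat R/\bar R$ tends to zero.

For the other parts we use the sets $C_d$ of Lemma 6, with $d$ large.

(2) Take $K=\{x\ge0,\ 3x/2+|\zeta|\le1\}$ and $h=1-x$. Then $(x_t,\zeta_t)$ is the projection of $(x-t,\sqrt{\zeta^2+t^2})$ onto $K$. For $t\ge1$ this is $(0,1)$, so $\alpha_t=(\zeta^2+t^2)^{-1/2}$.

At $(x,\zeta)=(2/3,0)$ we get $\bar R/d\to13/9$. For $\sigma^2=8$ we have $1/3\le\alpha_\sigma\le1/\sqrt8$. Hence, uniformly on $C_d$,
$$\hat R/d\le\tfrac49(1-\zeta)^2+\tfrac49\zeta^2+\tfrac18+o(1)\le\tfrac{41}{72}+o(1).$$
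The ratio of maximal risks is at least $104/41-o(1)$, and $104/41>2.5$.

(3) Put $\ell=\sqrt{\sigma/8}$, and take
$$K=\{x\ge0,\ x/(2\ell)+2|\zeta|/\sigma\le1\},\qquad h=\ell x,\qquad\theta=0 .$$
Then $(x_t,\zeta_t)$ is the projection of $t(\ell,1)$ onto $K$. For $t=1$ it is $(\ell,1)$, because $\sigma\ge4$. For $t=\sigma$ it is the vertex $(0,\sigma/2)$. To see this, note that the residual $(\sigma\ell,\sigma/2)$ has nonpositive inner product with both edge directions, $(2\ell,-\sigma/2)$ and $(0,-\sigma)$.

Thus $\bar R(0)/d\to1+\sigma/8$ and $\hat R(0)/d\to1/4$. Keeping the first $d+1$ coordinates of $Y$ and setting the rest to zero shows that $\mathcal M\le d+O(1)$. The claim follows.

(4) Put $\ell=\sqrt\delta/2$ and $\Lambda=\sigma^2/\delta$, and take
$$K=[0,2\ell]\times[-\Lambda,\Lambda],\qquad h=\sigma-\max\{\ell(2\ell-x),\ \delta|\zeta|/\sigma\}.$$
A point minimizes (18) if it does so with the maximum replaced by one of its two terms, and that term attains the maximum there.

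For $t=\sigma$ and any parameter, the second term gives $(x_\sigma,\zeta_\sigma)=(x,\sqrt{\zeta^2+\sigma^2}-\delta)$. This point lies in $K$, and $\delta\zeta_\sigma/\sigma\ge\delta/2=2\ell^2$, as required. Therefore
$$\sup|b|^2/d\le\delta^2+o(1),\qquad \hat R(0)/d\to(1-\delta/\sigma)^2<1 .$$
For $t=1$ and $\theta=0$, the first term gives $(x_1,\zeta_1)=(\ell,1)$, since $\ell^2=\delta/4\ge\delta/\sigma$. Thus $\bar R(0)/d\to1+\delta/4$. Both claims follow, using $\delta/4\ge\delta(1+\delta/4)/5$. □

**Proof of Theorem 5.** Put $L=N^{1/4}/2$. The standardized coordinates are $x=L\mu_0$ and $z_i=\mu_i/\sqrt N$. On the constraint set $|z|\le1$, so the estimator $(Y_0,0,\dots,0)$ has MSE at most 2.

At $\theta=0$, the constrained estimator $(\bar x,\bar z)$ maximizes $\langle Z,\cdot\rangle-|\cdot|^2/2$ over the constraint set. Let $H=N^{-1/2}\sum_{i\ge1}\max(Z_i,0)$. Comparison with the feasible point $x=L$, $z_i=N^{-1/2}1_{\{Z_i>0\}}$ gives
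$$L|Z_0|+H\bar x/L\ \ge\ H-L|Z_0|-(L^2+1)/2 .$$
Since $H/L^2\to4/\sqrt{2\pi}>3/2$ in probability, $\bar x\ge2L/3$ with probability tending to one. Hence $\bar R(0)\ge\sqrt N/10$ for large $N$. Theorem 3 completes the proof. □

## B Lemmas

Lemma 1 is a standard property of projections along a ray. Lemma 2 is an explicit form of the variance bound of Kur, Putterman and Rakhlin (2023, Theorem 1 and Remark 1), proved here by integrating the Cramér–Rao bound. Lemmas 3 to 5 contain the main argument.

**Lemma 1.** Let $0\in C$ and $0<s\le t$. Then, for every value of $Z$,
$$\big|X_t-\tfrac12(1+t/s)X_s\big|\le\tfrac12(t/s-1)|X_s|. \tag{10}$$
Consequently,
$$|X_t|\le(t/s)|X_s|, \tag{11}$$
$$\max\{|X_t-X_s|,\ |X_t-(t/s)X_s|\}\le(t/s-1)|X_s|. \tag{12}$$
For $t>1$,
$$|X_1|^2\le|X_t|^2-\frac{t+1}{t-1}|X_t-X_1|^2. \tag{13}$$

**Proof of Lemma 1.** Add the inequalities $\langle Z-X_s/s,X_t-X_s\rangle\le0$ and $\langle Z-X_t/t,X_s-X_t\rangle\le0$. This gives $\langle X_t-(t/s)X_s,\ X_t-X_s\rangle\le0$, which is (10). The triangle inequality gives (11) and (12). For $s=1$, the same inequality reads $(t-1)\langle X_1,X_t-X_1\rangle\ge|X_t-X_1|^2$, which gives (13). □

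**Lemma 2.** If $f:\mathbb R^p\to C$ is $t$-Lipschitz, then
$$\sum_{q\ge1}\frac q{q+t^2}\|f_q\|^2\le\mathcal M .$$
In particular, $\mathrm{Var}(f(Z))\le(1+t^2)\mathcal M$.

**Proof of Lemma 2.** Let $g$ be an estimator with finite maximal risk. Its mean function $G$ is smooth on $\mathbb R^p$. Put $H=G\circ f$, so that $\|DH\|_F\le t\|DG(f)\|_F$. By (8), the risk of $g$ averaged over the prior $f(Z)$ is at least
$$\|H-f\|^2+t^{-2}E\|DH\|_F^2=\sum_q\Big(\|H_q-f_q\|^2+\frac q{t^2}\|H_q\|^2\Big).$$
The expansion is valid because the left side is finite. Minimize each term over $H_q$, and then take the infimum over $g$. □

**Lemma 3.** In Setting S, let $W$ be a $C$-valued, $t$-Lipschitz function of $Z$ with $\|W\|\le\sigma\rho$. Then
$$\frac{\mathrm{Var}(W)}{t^2}\le v+Q+4\Big(\frac Bt+\frac{\sqrt{2B\|W\|}}\sigma\Big)^2 .$$

**Proof of Lemma 3.** The degree one component of $r(x+\sigma Z)-r(\sigma Z)$ has norm $\sigma\|A_\sigma(x)-A\|_F$. Hence
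$$\sigma^2\|A_\sigma(x)-A\|_F^2\le E|r(x+\sigma Z)-r(\sigma Z)|^2\le\langle b_\sigma(0)-b_\sigma(x),x\rangle .$$
Substituting $x=W$ and averaging gives $E\|A_\sigma(W)-A\|_F^2\le2B\|W\|/\sigma^2$.

Let $G(x)=b_\sigma(x)+(I-A)x$, so that $DG(x)=A_\sigma(x)-A$. The Poincaré inequality gives $\mathrm{Var}(G(W))\le2t^2B\|W\|/\sigma^2$. Since $(I-A)W=G(W)-b_\sigma(W)$,
$$\mathrm{Var}((I-A)W)^{1/2}\le B+\frac t\sigma\sqrt{2B\|W\|}.$$
The Poincaré inequality also gives $\mathrm{Var}(PW)\le t^2k$. Moreover $|(I-P)y|\le2|(I-A)y|$ for all $y$. Thus
$$\mathrm{Var}(W)\le t^2k+4\,\mathrm{Var}((I-A)W),$$
and $k\le v+Q$ finishes the proof. □

**Lemma 4.** In Setting S, $\ \sigma Q\le16.5\,B\sqrt k+11B^2/\sigma$.

**Proof of Lemma 4.** All sums over $i$ run over $a_i>1/2$. The function $u(x)=EF(x+\sigma Z)$ is convex, and its gradient $-b_\sigma$ is 1-Lipschitz. Let $U=\frac34\sigma PZ^*$. We bound $Eu(U)-u(0)$ from both sides.

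*Lower bound.* The vector $\sigma Z+U$ has the law of $\sigma Z+\frac14\sigma PZ$. Convexity of $F$ gives
$$Eu(U)-u(0)\ge\frac\sigma4E\langle r(\sigma Z),PZ\rangle=\frac{\sigma^2}4\sum_i(1-a_i). \tag{14}$$

*Upper bound.* Define
$$\tilde Z=\tfrac34PZ^*+\big(I-\tfrac9{16}P\big)^{1/2}Z,\qquad W=E[T(\sigma\tilde Z)\mid Z^*].$$
Then $\tilde Z$ is standard normal, $W\in C$, and $\|W\|\le\|X_\sigma\|\le\sigma\rho$. Smoothness and convexity of $u$ give
$$u(U)\le u(W)-\langle b_\sigma(W),U-W\rangle+\tfrac12|U-W|^2,\qquad u(0)\ge u(W)+\langle b_\sigma(W),W\rangle .$$
Subtracting and taking expectations,
$$Eu(U)-u(0)\le\tfrac34\sigma B\sqrt k+\tfrac12\|U-W\|^2. \tag{15}$$

To bound the last term, let $f(PZ)=E[r(\sigma Z)\mid PZ]$. Then $U-W=E[f(P\tilde Z)\mid Z^*]$. Mehler's formula on the range of $P$ gives
$$\|U-W\|^2=\sum_q(9/16)^q\|f_q\|^2 .$$
Here $\|f_0\|\le B$ and $\|f_1\|^2=\sigma^2\sum_i(1-a_i)^2$. Since $(Dr)^2\preceq Dr$,
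$$\sum_q q\|f_q\|^2\le\sigma^2E\|Dr(\sigma Z)P\|_F^2\le\sigma^2\sum_i(1-a_i).$$
Thus $\sum_{q\ge2}\|f_q\|^2\le\frac12\sigma^2\sum_ia_i(1-a_i)$, and
$$\tfrac12\|U-W\|^2\le\frac{B^2}2+\sigma^2\sum_i(1-a_i)\Big[\frac9{32}(1-a_i)+\frac{81}{1024}a_i\Big].$$

Combining this with (14) and (15),
$$\sigma^2\sum_i(1-a_i)\frac{207a_i-32}{1024}\le\frac34\sigma B\sqrt k+\frac{B^2}2 .$$
For $a\ge1/2$ we have $(207a-32)/1024\ge(1+a)/22$. The left side is therefore at least $\sigma^2Q/22$. □

**Lemma 5.** In Setting S, there are $C$-valued, $t$-Lipschitz functions $W_t$ of $Z$, for $1\le t\le\sigma$, with $EW_t=b_\sigma(0)$ and $\|W_t\|\le\sigma\rho$, such that
$$|b_1(0)|^2\le\frac\Delta2+\Big(1+\frac1\sigma\Big)B\,|b_1(0)|,\qquad\text{where }\ \Delta=\int_1^\sigma\Big(\frac{\mathrm{Var}(W_t)}{t^2}-v\Big)dt .$$

**Proof of Lemma 5.** Write $\mu=EX_\sigma=b_\sigma(0)$ and $\nu=EX_1=b_1(0)$.

*Step 1: construction.* The law of $X_\sigma$ has support $C$. Its mean $\mu$ therefore lies in the relative interior of $C$. Let $\mathcal L$ be the linear span of $C$, which is also its affine hull. For some $c,c'>0$ and all $y\in\mathcal L$,
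$$E\Psi(y+tZ)-\langle\mu,y\rangle\ge\Psi(y)-\langle\mu,y\rangle\ge c|y|-c' .$$
The left side thus has a minimizer $y_t$ on $\mathcal L$. Its gradient, $ET(y_t+tZ)-\mu$, both lies in $\mathcal L$ and is orthogonal to $\mathcal L$, so it vanishes. Put $W_t=T(y_t+tZ)$. We take $y_\sigma=0$, so $W_\sigma=X_\sigma$.

*Step 2: an integral identity.* Let $V(t)=\mathrm{Var}(W_t)$. For each value of $Z$, the point $W_t$ maximizes $\langle y_t+tZ,x\rangle-|x|^2/2$ over $x\in C$. Hence $W_t$ attains
$$g(t)=\max\Big\{E\langle Z,W\rangle-\frac{\mathrm{Var}(W)}{2t}:\ W\in C,\ EW=\mu,\ \|W\|<\infty\Big\}.$$
For $t<t'$, using each maximizer in the other problem gives
$$\frac{V(t)}2\Big(\frac1t-\frac1{t'}\Big)\le g(t')-g(t)\le\frac{V(t')}2\Big(\frac1t-\frac1{t'}\Big).$$
So $V$ is nondecreasing, $\|W_t\|\le\|X_\sigma\|\le\sigma\rho$, and
$$g(\sigma)-g(1)=\int_1^\sigma\frac{V(t)}{2t^2}\,dt .$$

*Step 3: comparison with $X_1$.* Put $\Gamma=E\langle Z,X_1\rangle-\mathrm{Var}(X_1)/2$. Since $X_1=T(Z)$ and $W_1\in C$,
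$$|Z-W_1|^2\ge|Z-X_1|^2+|X_1-W_1|^2 .$$
Take expectations and use $\|X_1-W_1\|\ge|\nu-\mu|$ to get
$$\Gamma\ge g(1)+\langle\nu,\nu-\mu\rangle. \tag{16}$$

Next, take expectations in $\langle\sigma Z-X_\sigma,X_1-X_\sigma\rangle\le0$:
$$E\langle Z,X_1\rangle\le E\langle Z,X_\sigma\rangle-\frac{V(\sigma)}\sigma+\frac{E\langle X_\sigma-\mu,X_1-\nu\rangle}\sigma+\frac{\langle\mu,\nu-\mu\rangle}\sigma .$$
The third term on the right is at most $V(\sigma)/(2\sigma^2)+\mathrm{Var}(X_1)/2$. Therefore
$$\Gamma\le g(\sigma)-\frac{(\sigma-1)V(\sigma)}{2\sigma^2}+\frac{\langle\mu,\nu-\mu\rangle}\sigma. \tag{17}$$

By (9), $V(\sigma)/\sigma^2\ge v$. Combining (16), (17) and Step 2 gives
$$\langle\nu-\mu/\sigma,\ \nu-\mu\rangle\le\Delta/2 .$$
Expand the left side and use $|\mu|\le B$. □

**Lemma 6.** Let $K\subset\mathbb R^2$ be compact, convex and symmetric in its second coordinate. Let $h\ge0$ be continuous and concave on $K$, and even in that coordinate. Define
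$$C_d=\sqrt d\,\Big\{(x,z,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d^2}:\ (x,|z|)\in K,\ \ |w|\le h(x,|z|)/\sqrt d\Big\}.$$
For $\theta=\sqrt d\,(x,z,w)\in C_d$, put $\zeta=|z|$. Let $(x_t,\zeta_t)$ minimize
$$\tfrac12(x'-x)^2+\tfrac12\big(\zeta'-\sqrt{\zeta^2+t^2}\big)^2-t\,h(x',\zeta') \tag{18}$$
over $(x',\zeta')\in K$, and put $\alpha_t=\zeta_t/\sqrt{\zeta^2+t^2}$.

Then $C_d$ is compact and convex. For constant $\sigma$, uniformly in $\theta\in C_d$ as $d\to\infty$,
$$|b(\theta)|^2/d=(x_\sigma-x)^2+(1-\alpha_\sigma)^2\zeta^2+o(1),\qquad \mathrm{Var}_\theta(\hat\theta_\circ)/d=\alpha_\sigma^2+o(1).$$
The case $\sigma=1$ gives the squared bias and variance of $\bar\theta$.

**Proof of Lemma 6.** Compactness is clear. Convexity holds because reducing $|\zeta|$ keeps a point in $K$ and does not decrease $h$.

Write $(\theta+\sigma Z)/\sqrt d=(y_x,y_z,y_w)$. Uniformly in $\theta$, the three quantities
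$$y_x-x,\qquad|y_z|-\sqrt{\zeta^2+\sigma^2},\qquad|y_w|/\sqrt d-\sigma$$
tend to zero in mean square.

By rotational symmetry, the last two blocks of the projection are nonnegative multiples of $y_z$ and $y_w$. With probability tending to one, $|y_w|\ge\max_K h/\sqrt d$, so the bound on $|w|$ binds. The first coordinate $x'$ and the length $\zeta'$ of the second block then minimize
$$\tfrac12(x'-y_x)^2+\tfrac12(\zeta'-|y_z|)^2-\frac{|y_w|}{\sqrt d}\,h(x',\zeta')+\frac{h(x',\zeta')^2}{2d}$$
over $K$. This differs from the strongly convex function (18), with $t=\sigma$, by a term that tends to zero in probability, uniformly on $K$ and in $\theta$. The difference between the two minimizers therefore tends to zero in probability, and in mean square because $K$ is bounded. Hence, uniformly in $\theta$,
$$\big\|T(\theta+\sigma Z)/\sqrt d-(x_\sigma,\ \alpha_\sigma y_z,\ 0)\big\|\to0 .$$

Apply this to $Y^*$, which has the law of $\theta+\sigma Z$, and condition on $Y$. With $Y_z$ the second block of $Y$, we obtain $\|\hat\theta_\circ-(\sqrt d\,x_\sigma,\ \alpha_\sigma Y_z,\ 0)\|=o(\sqrt d)$. Both formulas follow. □
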